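# A Dual Lyapunov Perspective on Reservoir Computing: Training with Noise Gives Almost Global Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reservoir computer is trained in open loop and used in closed loop. Observer theory explains why the trained reservoir contains an internal model of its source. It does not explain why the closed loop should approach that model, and in practice the loop often settles on attractors it was never shown. We prove that unrestricted least squares training with noise excludes all such attractors away from the data. For every contracting, input-affine reservoir and every bounded stationary source, the density of the noisy training states is a dual Lyapunov function for the noise-free closed loop. Hence, from Lebesgue almost every initial state, the long-run mean square distance to the synchronized data is $O(\sigma^2)$, where $\sigma$ is the noise level. No hyperbolicity, observability, regularity of the attractor, or lower bound on the contraction rate is needed. The theorem covers the noise implicit in ridge regression, where our constant is optimal, and noise injected into the reservoir dynamics. We derive forecast guarantees, and we extend the bound to finite records and to polynomial readouts fitted by linear regression.

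## I. Introduction

This paper concerns the *closed-loop stability* problem of reservoir computing (RC). A measured signal drives a fixed dynamical system, a readout is fitted to recover the signal from the state of that system, and the readout then replaces the signal [3]. Bizyaeva, Castaños and Moreno [1] identified this construction with a Kazantzis–Kravaris–Luenberger (KKL) output predictor. They showed that a readout with zero training loss makes the synchronized states an invariant set on which the closed loop reproduces the source. Saqib and Padoan [2] independently reached an internal model interpretation.

Invariance does not imply attraction. The training loss sees only synchronized states, while stability depends on the readout elsewhere. Trained reservoirs can be transversally unstable [4], [5], and they can have *untrained attractors* far from the data [6], [7]. Adding noise during training is a long-standing empirical remedy for instability [3], [8]. It is not obvious why it should work, since the fit still involves no closed-loop trajectory.

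Control theory has a suitable certificate. A *dual Lyapunov function*, introduced by Rantzer [9], is a density whose mass grows as it is carried along by the flow. It gives conclusions for almost every initial state. This is the right notion here, because even a limit cycle cannot be globally asymptotically stable in Euclidean space.

Our main observation is that training with noise constructs such a certificate: it is the density of the training states. Least squares averages the driven vector fields against this density. Stationarity of the source cancels the motion along the data, and contraction fixes the sign of what remains. Section III proves the resulting theorem, Section IV treats forecasts, and Section V treats finite data and finitely many features.

### A. Notation

We write $\|\cdot\|$ for the Euclidean and induced matrix norms, and $\preceq$ for the semidefinite order. The operators $\nabla$, $\nabla^2$ and $\operatorname{div}$ act on the reservoir variable. The image of a measure $\mu$ under $H$ is $H_*\mu$. For reservoir states, "almost every" refers to Lebesgue measure. Constants $C$ and $C_T$ may change from line to line.

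## II. Reservoirs and Densities

Consider the plant
$$\dot x=f(x),\qquad y=h(x)\in\mathbb R^{n_u},\tag{1}$$
with $f$ locally Lipschitz, $h$ continuous, and flow $\phi_t$. The data are described by an invariant probability measure $\mu$ with compact support $\mathcal X$. This measure may be singular, and it may be spread over several attractors. Let $\mathcal U$ be the convex hull of $h(\mathcal X)$.

### A. Contracting reservoirs

The reservoir is
$$\dot r=g(r,u)=g_0(r)+B(r)u,\qquad r\in\mathbb R^m.\tag{2}$$

**Assumption 1 (Contraction).** The maps $g_0,B$ are smooth, and each of their derivatives of order at least one is bounded. For some $\lambda>0$,
$$\partial_rg(r,u)+\partial_rg(r,u)^\top\preceq-2\lambda I\qquad\text{on }\mathbb R^m\times\mathcal U.$$

Contraction in a constant metric $P$, as in [1], takes this form in the coordinates $P^{1/2}r$. Examples are all linear KKL observers, and the networks $\dot r=-r+A\tanh r+Bu+\theta$ with $\|A\|<1$. Assumption 1 implies
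$$(r-r')^\top\big(g(r,u)-g(r',u)\big)\le-\lambda\|r-r'\|^2,\qquad u\in\mathcal U.\tag{3}$$
We put $\beta=\sup_{\mathbb R^m\times\mathcal U}(-\operatorname{tr}\partial_rg)$, which is finite and positive.

Contraction gives a continuous synchronization map $H:\mathcal X\to\mathbb R^m$, for which $t\mapsto H(\phi_t x)$ is the unique solution of (2) with input $h(\phi_tx)$ that is bounded on $\mathbb R$ [10], [16]. Define
$$\mathcal M=H(\mathcal X),\qquad d(r)=\operatorname{dist}(r,\mathcal M).$$

Without noise, the training loss ignores the readout off $\mathcal M$. Suppose a constant input $u_0\in\mathcal U$ has its equilibrium outside $\mathcal M$. Any minimizer can be changed to equal $u_0$ near that equilibrium. It remains a minimizer, and the closed loop now has an untrained attractor.

### B. Training with noise

Fix $0<\sigma\le1$. A training pair is $(r,h(x))$, where $x$ has law $\mu$ and $r$ has conditional density $p_x$. We consider two choices.

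**Ridge noise.** Here $r=H(x)+\sigma\xi$ with $\xi\sim N(0,I)$. For a linear readout $W_{\rm out}$,
$$\mathbb E\|h(x)-W_{\rm out}r\|^2=\mathbb E\|h(x)-W_{\rm out}H(x)\|^2+\sigma^2\|W_{\rm out}\|_F^2 .$$
This choice therefore extends ridge regression to nonlinear readouts; compare [11].

**Dynamic noise.** Here the reservoir obeys
$$\mathrm dr=g(r,h(\phi_tx))\,\mathrm dt+\sigma\Sigma^{1/2}\mathrm dW_t\tag{4}$$
during training, where $W_t$ is a Brownian motion and $\Sigma\succ0$ is arbitrary. In particular, the noise need not be matched to the contraction metric. By (3), solutions started from the origin at time $-T$ converge in mean square as $T\to\infty$. We let $p_x$ be the law of the limit at time $0$, so its law at time $t$ is $p_{\phi_tx}$. Itô's formula gives $\mathbb E\|r-H(x)\|^2\le\sigma^2\operatorname{tr}\Sigma/(2\lambda)$.

**Lemma II.1 (Regularity).** In both cases $p_x(r)$ is positive and smooth in $r$. It and all its $r$-derivatives are bounded and continuous on $\mathcal X\times\mathbb R^m$, and are continuously differentiable along the plant flow. Moreover,
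$$\sup_{x\in\mathcal X}\int\Big(\frac{\|\nabla p_x\|^2}{p_x}+\|\nabla^2p_x\|+\|r\|^2p_x\Big)\mathrm dr<\infty.\tag{5}$$

*Proof.* Only dynamic noise needs an argument. Consider (4) on $[-1,0]$. The Malliavin derivatives of $r(0)$ of positive order are bounded, and its Malliavin covariance is bounded below. These bounds are deterministic and independent of $r(-1)$ and $x$, because the noise is additive and the derivatives of the drift are bounded.

The integration by parts formula [12, Prop. 2.1.4] then gives, for each multi-index $\alpha$, a random variable $Z_\alpha$ such that
$$\mathbb E\,\partial^\alpha\varphi(r(0))=\mathbb E\,[\varphi(r(0))Z_\alpha]$$
for all test functions $\varphi$, with $\mathbb EZ_\alpha^2$ bounded uniformly in $x$. Thus the Fourier transform of $p_x$ decays faster than every power, uniformly in $x$, which gives the derivative bounds. Also $\partial^\alpha p_x=(-1)^{|\alpha|}\mathbb E[Z_\alpha\mid r(0)=\cdot\,]\,p_x$. Together with the second moment bound, this gives (5).

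Driving two copies of (4) by the same Brownian path and using (3) shows that $x\mapsto p_x$ is weakly continuous. The derivative bounds upgrade this to joint continuity of all derivatives. Hence $p_{\phi_tx}$ is a classical solution of the Fokker–Planck equation of (4), which gives differentiability along the flow. Positivity follows from the strong maximum principle. ∎

The *training density* is $p(r)=\int p_x(r)\,\mathrm d\mu(x)$. The loss
$$\mathcal L_\sigma(\omega)=\iint\|h(x)-\omega(r)\|^2p_x(r)\,\mathrm dr\,\mathrm d\mu(x)$$
has a unique minimizer in the class of locally Lipschitz readouts used in [1]. It is the conditional mean
$$\omega_\sigma(r)=\frac1{p(r)}\int h(x)\,p_x(r)\,\mathrm d\mu(x),$$
which is smooth and takes values in $\mathcal U$. We study the closed loop *with the noise switched off*:
$$\dot r=v(r):=g(r,\omega_\sigma(r)),\qquad \hat u=\omega_\sigma(r).\tag{6}$$
By (3), $r^\top v(r)\le-\lambda\|r\|^2+C\|r\|$, so all large balls are forward invariant and absorbing, uniformly in $\sigma$.

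Our estimates control the quantity
$$S(r)=\frac1{p(r)}\int\|r-H(x)\|^2p_x(r)\,\mathrm d\mu(x)\ \ge\ d(r)^2 .$$

### C. Dual Lyapunov functions

We use a quantitative version of Rantzer's argument [9]. Inequality (7) is also a form of the integral fluctuation relation of statistical mechanics [13].

**Lemma II.2.** Let $v$ be a $C^1$ vector field whose flow $\Phi_t$ is defined on a Borel set $D$, and maps $D$ into itself, for all $t\ge0$. Let $p$ be a positive $C^1$ probability density. Suppose $\operatorname{div}(pv)\ge(\ell-b)p$ on $D$, where $\ell\ge0$ is continuous and $b\ge0$. Then
$$\int_Dp(r)\exp\Big(\int_0^t\ell(\Phi_sr)\,\mathrm ds-bt\Big)\mathrm dr\le1.\tag{7}$$
For each $\varepsilon>0$, all $r\in D$ outside a set of Lebesgue measure at most $\varepsilon$ satisfy
$$\int_0^t\ell(\Phi_sr)\,\mathrm ds\le b(t+1)+2\log(t+2)+\log\frac1{\varepsilon p(r)}\qquad\text{for all }t\ge0 .$$

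*Proof.* Liouville's formula gives
$$p(\Phi_tr)\det D\Phi_t(r)=p(r)\exp\int_0^t\frac{\operatorname{div}(pv)}{p}(\Phi_sr)\,\mathrm ds .$$
Since $\Phi_t$ is injective, the left side integrates over $D$ to $\int_{\Phi_tD}p\le1$. This proves (7).

For an integer $t=n\ge1$, the integrand of (7) exceeds $n(n+1)/\varepsilon$ on a set of measure at most $\varepsilon/(n(n+1))$. These measures sum to at most $\varepsilon$. Off the union of these sets, the claim for $t\in[n-1,n]$ follows from the bound at time $n$, because $\ell\ge0$. ∎

### D. A brief history of closed-loop stability in RC

The theory of the driven reservoir is well developed, with recent embedding and estimation theorems in [15], [16]. For the closed loop, [14] and [1] give error bounds that grow exponentially with the horizon. Lu, Hunt and Ott [4] identified transverse stability as a requirement for attractor reconstruction. Berry and Das [18] analyzed how stability depends on the extension of the learned map off the data. For structurally stable sources, Hart, Hook and Dawes [17] proved that some network and some readout give a locally attracting copy of the dynamics. Oishi et al. [5] design reservoirs to promote transverse stability. We know of no earlier theorem that controls almost all closed-loop trajectories of a trained nonlinear reservoir for a general source.

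Two special situations are classical. The optimal linear predictor of a stationary signal is stable [19]. For $f=0$ and $g=-r+u$, system (6) with ridge noise is the mean shift flow, which ascends a kernel density estimate [20].

Our proof also borrows two techniques. Averaging a drift against a conditional law is the basis of Gyöngy's mimicking theorem [21]. The estimate for dynamic noise adapts the differential Harnack method of Li and Yau [22] to contracting drifts.

## III. Training Densities are Dual Lyapunov Functions

The following theorem uses only Assumption 1. In particular, $H$ need not be injective or differentiable, and an exact readout need not exist.

**Theorem III.1 (Almost global attraction).** For either type of noise there are constants $a,b>0$ with the properties below. They are independent of $\sigma\in(0,1]$ and depend on the plant only through $\mathcal U$. For ridge noise one can take $a=\lambda$ and $b=\beta$.

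**A.** On all of $\mathbb R^m$,
$$\operatorname{div}(pv)\ge\Big(\frac{aS}{\sigma^2}-b\Big)p.\tag{8}$$

**B.** For each $\varepsilon>0$ and all initial states $r_0$ outside a set of Lebesgue measure at most $\varepsilon$, the solution of (6) satisfies, for all $t\ge0$,
$$\int_0^tS(r(s))\,\mathrm ds\le\frac{\sigma^2}a\Big(b(t+1)+2\log(t+2)+\log\frac1{\varepsilon p(r_0)}\Big).\tag{9}$$
Consequently, for almost every $r_0\in\mathbb R^m$,
$$\limsup_{t\to\infty}\frac1t\int_0^td(r(s))^2\,\mathrm ds\le\limsup_{t\to\infty}\frac1t\int_0^tS(r(s))\,\mathrm ds\le\frac ba\,\sigma^2.\tag{10}$$

**C.** Every closed set that attracts a set of initial states of positive measure comes within $\sigma\sqrt{b/a}$ of $\mathcal M$. For every compactly supported invariant probability measure $\nu$ of (6), the mean sum of the Lyapunov exponents satisfies
$$\int\operatorname{div}v\,\mathrm d\nu\ge\frac a{\sigma^2}\int d^2\,\mathrm d\nu-b .$$

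*Proof.* **A.** Fix $x\in\mathcal X$ and write $p_t=p_{\phi_tx}$, $H_t=H(\phi_tx)$ and $y_t=h(\phi_tx)$. We first prove an inequality along this one plant trajectory:
$$\partial_tp_t+\operatorname{div}\big(p_t\,g(\cdot,y_t)\big)\ge\Big(\frac a{\sigma^2}\|r-H_t\|^2-b\Big)p_t.\tag{11}$$

*Step 1: ridge noise.* Here $p_t$ is proportional to $\exp(-\|r-H_t\|^2/2\sigma^2)$, and $\dot H_t=g(H_t,y_t)$. The left side of (11) equals
$$\Big(\operatorname{tr}\partial_rg(r,y_t)-\frac1{\sigma^2}(r-H_t)^\top\big(g(r,y_t)-g(H_t,y_t)\big)\Big)p_t .$$
By (3), inequality (11) holds with $a=\lambda$ and $b=\beta$.

*Step 2: dynamic noise, a differential inequality.* Rescale by $r=H_t+\sigma z$, and set
$$\pi(t,z)=\sigma^mp_t(H_t+\sigma z),\qquad c(t,z)=\frac{g(H_t+\sigma z,y_t)-g(H_t,y_t)}\sigma .$$
Then, for all $t\in\mathbb R$,
$$\partial_t\pi=\mathcal F\pi:=\tfrac12\operatorname{tr}(\Sigma\nabla^2\pi)-\operatorname{div}(c\pi).$$
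We have $c(t,0)=0$, and $J=\partial_zc$ satisfies $J+J^\top\preceq-2\lambda I$. The $z$-derivatives of $c$ of orders one to three are bounded uniformly in $t$, $x$ and $\sigma\le1$. In this step $C$ depends only on those bounds and on $\lambda,\Sigma,m$.

Let $w=\nabla\log\pi$ and $Q=\nabla^2\log\pi$, and define
$$\mathcal D=\partial_t-\tfrac12\operatorname{tr}(\Sigma\nabla^2)+(c-\Sigma w)^\top\nabla .$$
The product rule gives
$$(\partial_t-\mathcal F)(\pi\psi)=\pi\,\mathcal D\psi\tag{12}$$
for every sufficiently differentiable $\psi$. Differentiating the equation
$$\partial_t\log\pi=\tfrac12\operatorname{tr}(\Sigma Q)+\tfrac12w^\top\Sigma w-c^\top w-\operatorname{div}c$$
once and twice in $z$ gives
$$\begin{aligned}
\mathcal Dw&=-J^\top w-\nabla\operatorname{div}c,\\
\mathcal DQ&=Q\Sigma Q-QJ-J^\top Q-\sum_kw_k\nabla^2c_k-\nabla^2\operatorname{div}c .
\end{aligned}$$

Let $\gamma$ be the smallest eigenvalue of $\Sigma$. Using contraction, and Young's inequality in the last line, we obtain
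$$\begin{aligned}
\mathcal D\|w\|^2&=2w^\top\mathcal Dw-\operatorname{tr}(Q\Sigma Q)\ \ge\ 2\lambda\|w\|^2-C\|w\|-\operatorname{tr}(Q\Sigma Q),\\
\mathcal D\operatorname{tr}(\Sigma Q)&\ge\gamma\operatorname{tr}(Q\Sigma Q)-C(1+\|w\|+\|Q\|),\\
\mathcal D\|z\|^2&=-\operatorname{tr}\Sigma+2z^\top(c-\Sigma w)\ \le\ -\lambda\|z\|^2+\lambda^{-1}\|\Sigma\|^2\|w\|^2 .
\end{aligned}$$
Put $\kappa=\gamma\lambda^2/\|\Sigma\|^2$ and
$$\psi=\kappa\|z\|^2-\frac\gamma2\|w\|^2-\operatorname{tr}(\Sigma Q)-C_0 .$$
Combining the three estimates with $\operatorname{tr}(Q\Sigma Q)\ge\gamma\|Q\|^2$ yields
$$\mathcal D\psi+\lambda\psi\le-\frac{\gamma\lambda}2\|w\|^2-\frac{\gamma^2}2\|Q\|^2+C(1+\|w\|+\|Q\|)-\lambda C_0 .$$
Choose $C_0>0$ so large that the right side is nonpositive for all $w$ and $Q$. This choice is independent of $x$ and $\sigma$.

*Step 3: dynamic noise, a maximum principle.* Let $q=\pi\psi$. By (12), $(\partial_t-\mathcal F)q\le-\lambda q$. By (5), $\sup_t\|q(t,\cdot)\|_{L^1}<\infty$.

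Approximating the positive part by smooth, nondecreasing convex functions gives Kato's inequality $(\partial_t-\mathcal F)q_+\le-\lambda q_+$ in distributions. Test it against $\chi_R(z)=\chi(z/R)$, where $0\le\chi\le1$ is smooth, compactly supported, and equal to $1$ on the unit ball. Since $\|c\|\le C\|z\|$, for $R\ge1$ we have
$$\big|\tfrac12\operatorname{tr}(\Sigma\nabla^2\chi_R)+c^\top\nabla\chi_R\big|\le C\,\mathbf 1_{\{\|z\|\ge R\}} .$$
Letting $R\to\infty$, dominated convergence gives
$$\int q_+(t,z)\,\mathrm dz\le e^{-\lambda(t-t_0)}\int q_+(t_0,z)\,\mathrm dz,\qquad t_0<t .$$
Now let $t_0\to-\infty$. It follows that $\psi\le0$ everywhere, and therefore
$$\frac{\operatorname{tr}(\Sigma\nabla^2\pi)}\pi=\operatorname{tr}(\Sigma Q)+w^\top\Sigma w\ge\kappa\|z\|^2-C_0 .$$
By the Fokker–Planck equation of (4), the left side of (11) is $\frac{\sigma^2}2\operatorname{tr}(\Sigma\nabla_r^2p_t)$. Thus (11) holds with $a=\kappa/2$ and $b=C_0/2$.

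*Step 4: averaging.* Integrate (11) at $t=0$ against $\mathrm d\mu(x)$. Lemma II.1 permits differentiation under the integral. The time derivative contributes zero, because $\int p_{\phi_tx}\,\mathrm d\mu=p$ for all $t$. Since $g$ is affine in $u$,
$$\int p_x(r)\,g(r,h(x))\,\mathrm d\mu(x)=p(r)\,g(r,\omega_\sigma(r))=p(r)v(r).\tag{13}$$
This proves (8).

**B.** Lemma II.2 with $D=\mathbb R^m$ and $\ell=aS/\sigma^2$ gives (9). Dividing by $t$ gives (10) outside a set of measure at most $\varepsilon$, and $\varepsilon$ is arbitrary.

**C.** If a closed set $\mathcal A$ attracts a set of positive measure, then it attracts a trajectory satisfying (10). Along that trajectory $\liminf_{t\to\infty} d(r(t))\ge\inf_{\mathcal A}d$, which gives the first claim. For the second, divide (8) by $p$ and integrate against $\nu$. The term $v^\top\nabla\log p$ integrates to zero by invariance. ∎

The theorem says that a typical closed-loop trajectory spends an asymptotic fraction of at most $b\sigma^2/(a\delta^2)$ of its time farther than $\delta$ from the data. Equilibria and cycles may exist at distance $\delta$, but they repel at a rate of order at least $\delta^2/\sigma^2$.

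Inequality (9) also describes the transient. For ridge noise, $-\sigma^2\log p(r_0)\to d(r_0)^2/2$ as $\sigma\to0$. The right side of (9) therefore tends to $d(r_0)^2/(2\lambda)$, which is the integral of the square of $e^{-\lambda t}d(r_0)$. In this sense the closed loop inherits the open-loop contraction rate.

**The ridge constant is optimal.** Let $m$ be even, and let $\Omega$ be the skew-symmetric generator of planar rotations with frequencies $1,\dots,m/2$. Take
$$\dot x=\Omega x,\qquad y=(I+\Omega)x,\qquad g=-r+u .$$
Then $H(x)=x$, $\lambda=1$ and $\beta=m$. Let $\mu$ be uniform on an orbit of norm $R$ with equal amplitudes in all planes. It has mean zero and covariance $R^2I/m$. Hence $v(0)=0$ and
$$Dv(0)=-I+\frac{R^2}{m\sigma^2}(I+\Omega).$$
The origin is therefore a stable equilibrium, at distance $R$ from $\mathcal M$, whenever $R^2<m\sigma^2=\beta\sigma^2/\lambda$.

**Input affinity cannot be dropped.** Take $\dot x=0$, $y=x$, $\mu$ uniform on $\{-1,1\}$, and $g=-r+u^3$. With ridge noise the closed loop is $\dot r=-r+\tanh^3(r/\sigma^2)$. The origin is stable and lies at distance $1$ from $\mathcal M$, for every $\sigma$.

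Affinity enters the proof through (13). A contracting network $\dot r=-r+\tanh(Ar+Bu+\theta)$ comes under the theorem if a stable first-order filter is placed at its input. The cascade is input-affine, and it is contracting after the filter state is rescaled.

## IV. Forecast Error and Long-Run Behavior

We now show that the closed loop also moves as the plant does. For this, the synchronized state must determine the output. The following condition is equivalent to the realizability assumption [1, Assumption 1.B].

**Assumption 2 (Realizability).** There is $L$ such that $\|h(x)-h(x')\|\le L\|H(x)-H(x')\|$ on $\mathcal X$.

We write $\omega^*$ for the Lipschitz map on $\mathcal M$ with $\omega^*\circ H=h$, and put $L_u=\max_{\mathcal M}\|B\|$.

**Proposition IV.1 (The closed loop generates plant outputs).** Under Assumptions 1 and 2, the following hold for either type of noise and every $T>0$, with $C_T$ independent of $\sigma$.

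**A.** If $(x,r_0)$ is drawn from the training distribution, then
$$\mathbb E\int_0^T\|\hat u(s)-h(\phi_sx)\|^2\,\mathrm ds\le C_T\sigma^2 .$$

**B.** For almost every $r_0\in\mathbb R^m$,
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\min_{x\in\mathcal X}\int_0^T\|\hat u(t+s)-h(\phi_sx)\|^2\,\mathrm ds\,\mathrm dt\le C_T\sigma^2 .$$

**C.** Let $\sigma_j\to0$. For each $j$, let $\nu_j$ be a weak limit point of the empirical measures of a trajectory satisfying (10) at noise level $\sigma_j$. Then every weak limit point of $(\nu_j)$ is $H_*\mu'$ for some invariant probability measure $\mu'$ of the plant on $\mathcal X$. In particular, $\nu_j\to H_*\mu$ if the plant is uniquely ergodic on $\mathcal X$.

*Proof.* For any $x\in\mathcal X$, Assumption 2 and the triangle inequality under the conditional mean give
$$\|\omega_\sigma(r)-h(x)\|\le L\big(\sqrt{S(r)}+\|r-H(x)\|\big).$$
Let $e(s)=r(s)-H(\phi_sx)$. By (3), $\frac{\mathrm d}{\mathrm ds}\|e\|\le L_uL(\|e\|+\sqrt{S(r)})$ almost everywhere. Gronwall's inequality then yields
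$$\sup_{s\le T}\|e(s)\|^2+\int_0^T\|\hat u(s)-h(\phi_sx)\|^2\,\mathrm ds\le C_T\Big(\|e(0)\|^2+\int_0^TS(r(s))\,\mathrm ds\Big).\tag{14}$$

**A.** The initial state has density $p$. Jensen's inequality applied to (7) gives $\mathbb E\int_0^TS(r(s))\,\mathrm ds\le bT\sigma^2/a$. Also $\mathbb E\|e(0)\|^2\le C\sigma^2$. Take expectations in (14).

**B.** Apply (14) from time $t$, with $H(x)$ a point of $\mathcal M$ nearest to $r(t)$. Then $\|e(0)\|^2\le S(r(t))$. Average over $t$ and use (10).

**C.** Let $\Phi^j_t$ be the closed-loop flow at noise level $\sigma_j$. The measure $\nu_j$ is invariant for this flow, is supported in a fixed ball, and satisfies $\int S\,\mathrm d\nu_j\le b\sigma_j^2/a$. Choose a Borel map $\zeta:\mathbb R^m\to\mathcal X$ with $\|r-H(\zeta(r))\|=d(r)$. By (14) and invariance,
$$\int\|\Phi^j_t(r)-H(\phi_t\zeta(r))\|^2\,\mathrm d\nu_j\le C_t\sigma_j^2 .$$
Pass to a subsequence along which $\nu_j\to\nu$ and $\zeta_*\nu_j\to\mu''$. Then $(H\circ\phi_t)_*\mu''=\nu$ for all $t\ge0$. Any limit point $\mu'$ of the time averages of $(\phi_t)_*\mu''$ is invariant and satisfies $H_*\mu'=\nu$. ∎

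When the synchronized set is smooth, the time average can be removed.

**Proposition IV.2 (Trapping).** Consider ridge noise under Assumptions 1 and 2, and suppose $\mathcal M$ is a $C^2$ submanifold without boundary. For every $\delta>0$ and all sufficiently small $\sigma$,
$$\limsup_{t\to\infty}d(r(t))\le\delta$$
on an open set of initial states of full measure. If $\mathcal M$ is not a point and $\delta$ is small, this conclusion fails for some initial state.

*Proof.* Fix a tubular neighborhood $\mathcal T=\{d\le\delta_0\}$ with continuous nearest-point projection $\Pi$. We first show that
$$\epsilon_\sigma:=\sup_{\mathcal T}\|\omega_\sigma-\omega^*\circ\Pi\|\to0 .$$
Given $\eta>0$, compactness provides $\theta,\eta'>0$ such that, for $r\in\mathcal T$ and $r'\in\mathcal M$,
$$\begin{aligned}
\|r'-\Pi r\|\ge\eta&\ \Rightarrow\ \|r-r'\|^2\ge d(r)^2+2\theta,\\
\|r'-\Pi r\|\le\eta'&\ \Rightarrow\ \|r-r'\|^2\le d(r)^2+\theta .
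\end{aligned}$$
Balls of radius $\eta'$ centered on $\mathcal M$ have $H_*\mu$-mass at least some $c_0>0$. The conditional probability of $\|H(x)-\Pi r\|\ge\eta$ given $r$ is therefore at most $c_0^{-1}e^{-\theta/2\sigma^2}$. Hence $\epsilon_\sigma\to0$.

The vector $g(\Pi r,\omega^*(\Pi r))$ is tangent to $\mathcal M$, so it is orthogonal to $r-\Pi r$. By (3), on $\mathcal T$,
$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}d(r)^2=(r-\Pi r)^\top v(r)\le-\lambda d(r)^2+L_u\epsilon_\sigma d(r).$$
For small $\sigma$ the interior of $\mathcal T$ is thus forward invariant, and trajectories in it satisfy $\limsup d\le L_u\epsilon_\sigma/\lambda\le\delta$. The states whose trajectories enter it form an open set. By (10), this set has full measure once $\beta\sigma^2/\lambda<\delta_0^2$.

Finally, let $\delta<\delta_0$ and suppose the conclusion holds for every initial state. By compactness, some $\Phi_t$ maps a closed ball containing $\mathcal M$ into $\mathcal T$. The maps $\Pi\circ\Phi_s$, $0\le s\le t$, then deform the identity of $\mathcal M$ into a map that factors through a ball. A closed manifold is contractible only if it is a point. ∎

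## V. Why a Finite Record and Linear Regression Suffice

So far training has used the whole measure $\mu$ and an unrestricted readout. We now remove both idealizations for ridge noise. Let $\bar r(t)$ be a solution of (2), from any initial state, driven by a continuous input $u(t)\in\mathcal U$. The empirical loss is
$$\mathcal L_{\sigma,\tau}(\omega)=\frac1\tau\int_0^\tau\mathbb E_\xi\|u(t)-\omega(\bar r(t)+\sigma\xi)\|^2\,\mathrm dt .$$
Its unrestricted minimizer is the Nadaraya–Watson estimator
$$\omega(r)=\frac{\int_0^\tau u(t)K_t(r)\,\mathrm dt}{\int_0^\tau K_t(r)\,\mathrm dt},\qquad K_t(r)=e^{-\|r-\bar r(t)\|^2/2\sigma^2}.\tag{15}$$
The next result replaces stationarity by a condition that can be checked on the record.

**Proposition V.1 (One record).** Under Assumption 1, let $F=\max_{[0,\tau]}\|\dot{\bar r}\|$ and $\Delta=\|\bar r(\tau)-\bar r(0)\|$. Suppose that $\Delta\le\sigma$ and
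$$\eta:=\frac{2\Delta}\sigma\Big(\frac1\tau+\frac F\sigma\Big)<\lambda .$$
Then almost every trajectory of the closed loop with readout (15) satisfies
$$\limsup_{t\to\infty}\frac1t\int_0^t\operatorname{dist}\big(r(s),\bar r([0,\tau])\big)^2\,\mathrm ds\le\frac{\beta+\eta}{\lambda-\eta}\,\sigma^2 .$$

*Proof.* Put $z_t=(r-\bar r(t))/\sigma$ and $\tilde p=\int_0^\tau K_t\,\mathrm dt$, and let $v$ be the closed-loop field. Integrating the computation of Step 1 over $[0,\tau]$ gives
$$\operatorname{div}(\tilde pv)\ge\int_0^\tau(\lambda\|z_t\|^2-\beta)K_t\,\mathrm dt-(K_\tau-K_0).$$
Let $G_t=(1+\|z_t\|)K_t$. Since $1-e^{-s}\le s$ and $\|z_0-z_\tau\|=\Delta/\sigma\le1$,
$$K_\tau-K_0\le\tfrac12\big(\|z_0\|^2-\|z_\tau\|^2\big)K_\tau\le\frac\Delta\sigma G_\tau .$$
We also have $G_\tau\le\int_0^\tau(G_t/\tau+|\dot G_t|)\,\mathrm dt$, where
$$G_t\le2(1+\|z_t\|^2)K_t,\qquad|\dot G_t|\le\frac{2F}\sigma(1+\|z_t\|^2)K_t .$$
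Therefore
$$\operatorname{div}(\tilde pv)\ge\int_0^\tau\big((\lambda-\eta)\|z_t\|^2-\beta-\eta\big)K_t\,\mathrm dt .$$
Bound $\sigma\|z_t\|$ below by the distance to the record, normalize $\tilde p$, and apply Lemma II.2. ∎

For $\tau\ge1$, the condition holds if the record ends within a small multiple of $\sigma^2$ of where it began. Since $\bar r$ is bounded, every sufficiently long record contains such a window.

Now let $\omega_{k,\tau}$ minimize $\mathcal L_{\sigma,\tau}$ over polynomial maps of degree at most $k$. This is a finite linear least squares problem. For $k=1$ it is ridge regression with an intercept, and larger $k$ gives the readout classes of [23].

**Proposition V.2 (Polynomial readouts).** Under Assumption 1, let $u(t)=h(\phi_tx)$, where the empirical measures of the orbit of $x\in\mathcal X$ converge to $\mu$. Fix $\sigma$ and $R,\varepsilon>0$. There is $k_0$ such that, for each $k\ge k_0$ and all sufficiently large $\tau$, the closed loop with readout $\omega_{k,\tau}$ has the following property. All trajectories with $\|r_0\|\le R$ are bounded, and almost all of them satisfy
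$$\limsup_{t\to\infty}\frac1t\int_0^td(r(s))^2\,\mathrm ds\le\frac{\beta+\varepsilon}\lambda\,\sigma^2 .$$

*Proof.* Enlarge $R$ so that $v$ points strictly into $D=\{\|r\|\le R\}$ on its boundary. If a readout is sufficiently close to $\omega_\sigma$ in $C^1(D)$, its closed-loop field $\tilde v$ also points inward. By (8), it also satisfies
$$\operatorname{div}(p\tilde v)\ge(\lambda S/\sigma^2-\beta-\varepsilon)p\qquad\text{on }D .$$
By Lemma II.2, it therefore suffices to prove $C^1(D)$ convergence of the readouts.

Let $\omega_k$ minimize $\mathcal L_\sigma$ over polynomials of degree at most $k$. It is the $L^2(p)$ projection of $\omega_\sigma$. Every derivative of $\omega_\sigma$ is bounded, since up to a power of $\sigma$ it is a conditional joint cumulant of the bounded variables $h(x)$ and $H(x)$.

Let $\gamma_0$ be the density of $N(0,2\sigma^2I)$, so that $p\le C\gamma_0$. Every power of the Ornstein–Uhlenbeck operator of $\gamma_0$ maps $\omega_\sigma$ into $L^2(\gamma_0)$. Truncating the Hermite expansion therefore gives
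$$\|\omega_\sigma-\omega_k\|_{L^2(p)}=O(k^{-j})\qquad\text{for every }j .$$

On a cube $\mathcal C\supset D$ the density $p$ is bounded below. The Legendre expansion and Markov's polynomial inequality give
$$\|q\|_{C^1(\mathcal C)}\le C(k+1)^{m+2}\|q\|_{L^2(\mathcal C)}$$
for polynomials $q$ of degree at most $k$. Hence $\sum_k\|\omega_{k+1}-\omega_k\|_{C^1(\mathcal C)}<\infty$, and $\omega_k\to\omega_\sigma$ in $C^1(D)$.

Finally, fix $k$. Since $\bar r(t)-H(\phi_tx)\to0$, the normal equations for $\omega_{k,\tau}$ converge to those for $\omega_k$ as $\tau\to\infty$. The limiting Gram matrix is positive definite because $p>0$. The coefficients therefore converge. ∎

## VI. Discussion

The KKL viewpoint of [1] shows that training places a model of the source inside the reservoir. Theorem III.1 shows that training with noise also makes that model attract almost every state, in mean square and up to the noise level. For contracting, input-affine reservoirs, an attractor far from the data must therefore come from a departure from this procedure: absent or mismatched noise, too little data, or too small a readout class.

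Three questions remain open.

1. **Degree.** Proposition V.2 does not bound the required degree, and it makes no claim for degree one. Linear readouts of odd reservoirs are known to produce mirror attractors [7].
2. **Statistics of chaotic sources.** Proposition IV.1.C shows that the limiting statistics are those of some invariant measure of the plant. We have not shown that the noise-free loop selects $\mu$ when there are several.
3. **Input noise.** Our proof needs $\Sigma\succ0$. Noise entering only through the input channel would require a hypoelliptic replacement for Steps 2 and 3.
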